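# Safe Collective Expression without a Trusted Administrator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Social Assurance Contract withholds endorsements of a controversial statement until the signers can protect one another. I ask when custodians can run such a contract if none of them is trusted. Each custodian independently informs for the opposition with probability $\delta$, and each attempted public post independently fails with probability $\varepsilon$. Participants can compute securely in private, posts in a round are simultaneous, and what posts reveal depends only on their content. A panel of outside custodians can then cross the exposure barrier at vanishing risk if and only if $\delta+\varepsilon<1$. The least risk of reliable publication within $K$ rounds is asymptotically $L/K$, where $L$ is the largest integer with $(1-\delta)\sum_{j=0}^{L}(1-\varepsilon)^j\le 1$. When $\delta+\varepsilon\ge1$, in a generic large population whose protection depends on mass alone, no protocol safely reaches further than repeated public calls to action.

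(JEL C72, D71, D74, D82)

Two hundred employees would sign a letter against their employer if they could be sure of appearing together. Someone offers to collect the signatures and publish them all at once. The employees no longer have to trust one another to show up, but they now have to trust the collector. If she works for management, she has just assembled the list that management most wants.

Cashman (2026a) shows that some arrangement of this kind is unavoidable. Safe public organizing halts at an *exposure barrier*, and an institution that guarantees protection beyond it must hold endorsements in private before publishing them jointly. He suggests that cryptography might replace the trusted administrator. The first open question in his paper is how cheaply custody and publication can be made credible.

The obvious remedy is to divide the key among many custodians, and it runs into a conflict. The number of shares needed to open the list must exceed the number held by informers. If informers also outnumber the loyal custodians who turn up, they can stay away, collect the shares that the others post, and read a list that the public cannot.

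*Decoys and imitations.*—A panel can escape the conflict by meeting repeatedly under an instruction like this one:

> Post your share at noon each day. Most days' shares open a blank page, and nobody knows beforehand which day's shares open the letter. If too few shares appear, everyone who was absent leaves the panel.

To steal the list, the opposition must guess the day. Each wrong guess costs it informers, so it has only so many guesses. The main task is to show that no other design does better. The opposition has a reply to every design: it can withhold posts so that the set of custodians who appear has exactly the distribution of the set of informers. A design that publishes at such a turnout is equally likely to let the informers read the list by themselves. The number of these *imitations* available to the opposition equals the number of guesses that the decoys leave it.

*Main results.*—Let each custodian be an informer independently with probability $\delta$, and let posts fail independently with probability $\varepsilon$. Informers are fixed in advance, and the posts in a round are simultaneous. Define

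$$
L=L(\delta,\varepsilon)=\sup\Big\{\ell\in\{0,1,2,\dots\}:\ (1-\delta)\sum_{j=0}^{\ell}(1-\varepsilon)^j\le1\Big\}.\tag{1}
$$

This number is finite exactly when $\delta+\varepsilon<1$.

In that case, given secure computation, a contract with $K$ rounds and $O(\log K)$ custodians publishes the largest protective coalition. The chance that any loyal signer is exposed without protection is about $L/K$ (Theorem 1). No reliable protocol run by outside custodians improves the constant $L$, however large its panel (Theorem 2). The same holds, up to an explicit error term, when signers serve as custodians. If loyal custodians never miss a round, a parallel result covers every pattern of possible conspiracies (Theorem 3).

When $\delta+\varepsilon\ge1$, additional rounds and custodians cannot make the risk vanish at a barrier that a call to action has almost no chance of clearing (Theorem 4). In a generic large population with scalar protection, the largest safely attainable mass therefore falls at $\delta+\varepsilon=1$ from what a trusted administrator can publish to what ordinary calls to action can reach (Corollary 2).

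The lower bounds allow unlimited private communication. They assume that what a collection of posts reveals depends only on its content, which rules out time locks and trusted publishing devices.

*Related literature.*—The coalition model, scheduled rounds, and the treatment of leaks come from Cashman (2026a). That paper takes the leak rate as given, whereas here it is the value of a design problem. Cashman (2026b) studies who signs, including the confidence that signers need in the administrator. Ayres and Unkovic (2012) develop information escrows, and Arun et al. (2020) and Breuer (2024) implement escrows and petitions by dividing control among trustees. Work on unmediated communication (Forges 1990; Gerardi 2004) and credible mechanisms (Akbarpour and Li 2020) also asks when a trusted center can be dispensed with. Here the deviators act together, may be a majority, and do harm merely by learning the outcome first.

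The closest results are in cryptography. Cleve (1986) shows that complete fairness generally requires an honest majority. Fitzi, Hirt, and Maurer (1998) study corruption together with crashes, and Hirt and Maurer (2000) study general families of conspiracies. The cases with $L=0$ below correspond to their majority conditions.

The ingredients of my construction are known. Hiding the real round among decoys comes from rational secret sharing (Halpern and Teague 2004; Gordon and Katz 2006; Abraham et al. 2006), and it yields partial fairness in Gordon and Katz (2010) and Ishai et al. (2011). Removing suspects is the player elimination of Hirt, Maurer, and Przydatek (2000). I follow Beimel et al. (2011) in dealing signed shares through a computation that can be aborted, and in setting the threshold so that a stoppage uses up many corrupt parties. Their protocols withstand an adversary who moves last, but they need a small set of inputs or outputs so that a decoy can pass for the real result. A blank page cannot pass for a list of unforgeable endorsements.

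What I believe to be new is the exact constant (1) with its matching lower bound, the corresponding constant for general conspiracies, and the characterization of attainable coalitions. These results account for the fact that an absent informer may look just like an absent loyal custodian.

## I. The Model: Custodians, Informers, and Scheduled Rounds

### A. A Worked Example

Take 1,000 custodians with $\delta=0.6$ and $\varepsilon=0.1$, and ignore sampling error. There are 600 informers, so opening the list must take at least 601 shares. On an ordinary day 900 custodians post, but only 360 of them are loyal. If the day of publication is known, the informers stay away and obtain the list for themselves.

Now hide that day among $K$ days. To block an opening, the opposition must hold turnout to 600 or fewer. Since 360 loyal custodians appear, at most 240 informers can. Once the absentees are removed, a threshold of 241 is safe, and about 324 loyal custodians will post each day. The opposition cannot block a second opening. It had one guess, which was right with probability about $1/K$. Formula (1) agrees: $0.4(1+0.9)\le1<0.4(1+0.9+0.81)$.

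### B. Protective Coalitions and Panels

*Protection.*—There is a public vanguard $C_0$ and a disjoint finite set $S$ of supporters. A *coalition* is a set $C$ with $C_0\subseteq C\subseteq C_0\cup S$. Person $i$ has a family $\mathcal P_i$ of coalitions containing her in which she is safe, and this family is closed under adding members. Say that $C$ *protects* $i$ if $C\cup\{i\}\in\mathcal P_i$. A coalition is *self-protecting* if it protects all its members, and *stable* if it also protects no one else. The vanguard is self-protecting.

I use two facts from Cashman (2026a, Theorems 1 and 2). For each $V\subseteq S$ there is a largest self-protecting coalition $C^+(V)$ within $C_0\cup V$. The coalition $C^+=C^+(S)$ is the greatest stable coalition, and the public cascade stops at the least stable coalition $C^-$. Assume throughout that $C^-\ne C^+$. Endorsements are unforgeable and publicly verifiable, and all supporters sign unless stated otherwise.

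*Custodians.*—The *panel* $M$ consists of the $n$ people whom a protocol may ask to post anything in public. It is an *outside panel* if $M\cap S=\varnothing$. Taking $M\supseteq S$ allows open letters and calls to action as well.

Each custodian belongs to the set $B$ of *informers* independently with probability $\delta\in(0,1)$. The opposition knows $B$, sees what informers see, and controls what they do. Anyone it does not control is *loyal*. An informer's endorsement counts like any other once it is public, but she is owed no protection.

There are $K$ scheduled rounds, each preceded by private preparation. A loyal custodian's post appears with probability $1-\varepsilon\in(0,1]$, independently across people and rounds. The opposition chooses its posts before seeing any other post of that round. Write

$$
p=1-\varepsilon,\qquad q=1-\delta,\qquad \theta=pq,
$$

so that $\theta$ is the chance that a custodian is both loyal and present. The *turnout* $R_t\subseteq M$ is the publicly observed set of custodians whose prescribed posts appear in round $t$.

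**Assumption 1 (Protocols).** Suppose everyone follows the protocol, except that some posts may be missing.

1. The prescribed posts in round $t$ are determined by $R_1,\dots,R_{t-1}$ and a random seed $\omega$ that is independent of $B$ and of the completion draws. Each custodian knows her post before the round opens.
2. A fixed public rule extracts endorsements from the content of posts. Let $D_t(X)$ consist of the vanguard and the endorsers extracted from the earlier public posts together with the round-$t$ posts of $X\subseteq M$. Then $D_t(X)$ is increasing in $X$, and the public coalition is $C_t=D_t(R_t)$.

The seed contains all private randomness, so the protocol may use secret committees, secret schedules, and any amount of encryption. It may adapt freely to past attendance. Because the extraction rule is public, the opposition can compute $D_t(B)$ before round $t$ and $D_t(R_t\cup B)$ after it.

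### C. Risk and Reliability

A *breach* occurs if the opposition obtains a loyal supporter's endorsement while the public coalition does not protect her. What it learns from the posts of round $t$ is assessed against $C_t$. What it learns before that round opens is a leak, assessed against $C_{t-1}$.

The *risk* $r$ of a protocol is the supremum of the breach probability over the opposition's strategies. A *withholding strategy* follows the protocol except for omitting posts. The *stall probability* $\eta$ is the supremum of $\Pr(C^+\not\subseteq C_K)$ over withholding strategies. Informers are *passive* if they behave exactly like loyal custodians, appearing with probability $p$, while still reporting what they see.

The constructions need one more assumption, which the lower bounds do not use.

**Assumption 2 (Secure preparation).** Between rounds, loyal participants' private messages arrive, after retries if necessary. Participants can evaluate a randomized function of their private inputs and deliver a private output to each. The opposition sees its own outputs first and may then abort delivery, in which case one person it controls is identified to everyone. Nothing else is revealed or retained. Digital signatures cannot be forged.

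This is secure computation with identifiable abort. Given authenticated broadcast and enhanced trapdoor permutations, it can be realized for every polynomial-time function against a polynomial-time adversary who controls any fixed set of participants, with negligible error (Goldreich, Micali, and Wigderson 1987; see Ishai, Ostrovsky, and Zikas 2014). I work with the ideal version. It does not supply a trusted administrator: if the output were the list itself, the opposition would read it and abort.

## II. Crossing the Barrier without Trust

### A. The Decoy Contract

Suppose $\delta+\varepsilon<1$ and $K>L$. By (1), we can fix $\tilde q\in(0,q)$ and $\tilde p\in(0,p)$ with $\tilde q\sum_{j=0}^{L+1}\tilde p^{\,j}>1$. Put

$$
g_i=\tilde q\,\tilde p^{\,i}n,\qquad
\lambda_t=\begin{cases}1/(K-L-t+1),&t\le K-L,\\ 1,&t>K-L.\end{cases}
$$

The contract keeps a current panel $Q$, initially $M$, and a count $i$ of shortfalls, initially zero. The number $g_i$ is a cautious estimate of how many loyal custodians remain. The contract halts if $i>L$ or $|Q|<g_i$. Otherwise round $t$ has three steps.

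1. *Prepare.* The current custodians and everyone eligible to sign run a secure computation. Signers enter endorsements, and the others enter blanks. Let $V$ be the set who entered valid endorsements. With probability $\lambda_t$ the round is *live*, and the payload is the list of endorsements of $C^+(V)\setminus C_0$. Otherwise the payload is a decoy of the same fixed length. It is shared among $Q$ by Shamir's (1979) scheme with threshold $k=\lfloor|Q|-g_i\rfloor+1$, so that any $k$ shares determine it and fewer are independent of it. Shares are signed under a fresh key, whose verification key all participants receive. Anyone identified as aborting is excluded, and the step is repeated.
2. *Post.* Each member of $Q$ posts her signed share and the verification key.
3. *Update.* If at least $k$ valid shares appear, anyone can recover the payload, and the contract ends if it was live. Otherwise there is a *shortfall*: $Q$ is replaced by the custodians whose shares appeared, and $i$ rises by one.

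**Theorem 1 (Implementation without trust).** *Suppose Assumption 2 holds and $\delta+\varepsilon<1$. There is $c=c(\delta,\varepsilon)>0$ such that, for every panel of size $n$ and every $K>L$, the decoy contract has*

$$
r\le\frac{L}{K-L}+(K+1)e^{-cn},\qquad \eta\le(K+1)e^{-cn}.
$$

*The risk bound still holds if the opposition also controls any signers outside the panel. Against every strategy, except with probability $(K+1)e^{-cn}$, the contract publishes $C^+(V)$ for a set $V$ containing every signer who always followed the preparation.*

The proof also gives failure privacy. Outside the event counted in the risk bound, the opposition learns nothing about loyal people's signing decisions beyond the published list.

A panel of size $O(\log K)$ makes the exponential term smaller than $K^{-2}$. No outside panel of smaller order achieves risk $O(1/K)$ with reliable publication, because all $n$ custodians are informers with probability $\delta^n$ and can then read whatever they are about to publish.

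### B. Why No Protocol Does Better

A protocol might weight custodians by attendance, keep absentees in reserve, publish in stages, or hide who holds a useful share. The next theorem covers all such designs. Let

$$
\beta=\Pr\big(C^-\cup(B\cap S)\text{ protects someone outside }C^-\big)
$$

be the chance that the informers among the signers could restart the cascade by themselves. For an outside panel, $\beta=0$.

**Theorem 2 (The price of distrust).** *Suppose $\delta+\varepsilon<1$ and $L\ge1$. Every $K$-round protocol satisfying Assumption 1, with a panel of any size, has*

$$
r\ \ge\ \frac LK\left(1-3\sqrt{\eta+\frac{10L}{pK}}\right)-\beta .
$$

The term $\beta$ is also negligible when signers run the protocol and the barrier is wide. If each of $w$ supporters outside $C^-$ needs at least $\alpha w$ of the others, where $\alpha>\delta$, Hoeffding's inequality gives $\beta\le e^{-2(\alpha-\delta)^2w}$.

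**Corollary 1 (Exact rate).** *Maintain Assumptions 1 and 2, and suppose $\delta+\varepsilon<1$. Let $r^*(K)$ be the infimum of the risk over outside panels and $K$-round protocols with $\eta\le1/K$. Then*

$$
\lim_{K\to\infty}K\,r^*(K)=L(\delta,\varepsilon).
$$

The limit is an integer, and it is the same for every monotone protection environment with $C^-\neq C^+$. Table 1 gives some values. When $L=0$, a single round suffices with a large panel. When $1\le L<\infty$, holding the risk to a small level $r$ takes about $L/r$ rounds.

*Table 1. The constant $L(\delta,\varepsilon)$*

| | $\delta=0.4$ | $0.5$ | $0.6$ | $0.7$ | $0.8$ | $0.9$ |
|---|---|---|---|---|---|---|
| $\varepsilon=0$ | 0 | 1 | 1 | 2 | 4 | 9 |
| $\varepsilon=0.1$ | 0 | 1 | 1 | 2 | 5 | $\infty$ |
| $\varepsilon=0.25$ | 0 | 1 | 2 | 5 | $\infty$ | $\infty$ |

To see where the lower bound comes from, consider a custodian who is currently an informer with probability $d$. If an informer withholds with probability $1/d-1/p$, the custodian appears with probability exactly $d$. Turnout then imitates the informer set. Suspicion of those who appear falls, which is why the imitation cannot be repeated forever. Suspicion of those who are absent rises to exactly $p$, so their ordinary attendance already imitates informer status from then on. A protocol therefore gains nothing, to first order, by keeping them.

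### C. Conspiracies of Arbitrary Shape

Disloyalty need not be independent. Organizers might believe only that one of several departments is entirely loyal. Let $\mathcal F$ be a nonempty family of nonempty subsets of an outside panel, and suppose only that some member of $\mathcal F$ contains no informer. In this subsection, risk and stall probability are also maximized over all informer sets consistent with that belief.

**Theorem 3 (General conspiracies).** *Let $\varepsilon=0$, and let $\ell+1$ be the largest number of pairwise disjoint members of $\mathcal F$. Under Assumption 2, for each $K>\ell$ some protocol has $\eta=0$ and $r\le\ell/(K-\ell)$. Every protocol satisfying Assumption 1 has*

$$
r\ge\frac{\ell}{K}\left(1-3\sqrt{\eta+10\ell/K}\right).
$$

The case $\ell=0$ is the $Q^2$ condition of Hirt and Maurer (2000), under which no two possible conspiracies cover the panel. The theorem gives the asymptotic cost of every failure of that condition.

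## III. Which Coalitions Can Form, and When Cryptography Stops Helping

If signers can post, they may cross a narrow barrier with an ordinary call to action. An impossibility result must allow for this.

For a stable coalition $A$, let $X$ contain each custodian independently with probability $\theta$. Let $\chi(A)$ be the probability that $A\cup(X\cap S)$ contains a self-protecting coalition that is not contained in $A$. When $M\supseteq S$, this is the chance that the loyal respondents to a general call include a group that could safely extend $A$. For an outside panel it is zero. Let $s(A)$ be the probability that $C_K\not\subseteq A$ when informers are passive.

For comparison with simultaneous posting, call the opposition *rushing* if it sees the loyal posts of a round before choosing its own.

**Theorem 4 (Limits of distributed custody).** *For every protocol satisfying Assumption 1 and every stable coalition $A$,*

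$$
s(A)\ \le\ \frac{16}{\theta^{3}}\big(\chi(A)+\kappa r\big)
$$

*in each of the following cases:*

1. *$\delta+\varepsilon\ge1$ and $\kappa=1$;*
2. *$\delta\ge\theta$, the risk $r$ is measured against a rushing opposition, and $\kappa=1$;*
3. *$\delta\ge\theta$ and $\kappa=K$.*

The condition $\delta\ge\theta$ is equivalent to $L\ge1$. Cases 2 and 3 show that both simultaneous posting and a long schedule are needed in that range. In case 1 neither is enough. The informers are then at least as numerous as an ordinary turnout, so they can stage each round among themselves and learn whether it is live. An outside panel consequently has $r\ge\theta^3(1-\eta)/16$ for all $n$ and $K$. With Theorem 1, this proves that an outside panel can publish reliably at vanishing risk exactly when $\delta+\varepsilon<1$.

*Large populations.*—In the scalar case, each person has a positive mass and is safe when the coalition's mass reaches her requirement. Let $G(y)$ be the mass of the vanguard plus that of the supporters whose requirement is at most $y$. The mass $y^+$ of $C^+$ is the greatest fixed point of $G$. Let $y_\theta$ be the least fixed point $y$ such that

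$$
y+\theta\,\big(G(z)-y\big)<z\quad\text{for every requirement }z>y.\tag{2}
$$

The left side is the mass that a call aimed at $z$ can count on. The point $y^+$ satisfies (2), because $G(z)<z$ for $z>y^+$, so $y_\theta$ exists. Call the economy *generic* if equality never holds in (2) at a fixed point $y$ and a requirement $z>y$.

The *$m$-fold refinement* splits each supporter into $m$ people with her requirement and equal shares of her mass. A mass $y$ is *attainable* if the refinements have protocols, with any panels and deadlines, whose risk tends to zero and whose final public mass under passive informers is at least $y$ with probability tending to one.

**Corollary 2 (Attainable coalitions).** *Maintain Assumptions 1 and 2. In a generic scalar economy, the largest attainable mass is $y^+$ if $\delta+\varepsilon<1$ and $y_\theta$ if $\delta+\varepsilon\ge1$. In the second case, calls to action and safe public entry attain it without custody or cryptography.*

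For example, suppose there is no vanguard, everyone needs 60 percent of the supporters, and $\varepsilon=0.1$. The whole group can be published at vanishing risk for every $\delta<0.9$. At $\delta=0.9$, no positive mass can.

## IV. Discussion

The risk that custodians inform and the risk that people fail to appear jointly determine whether a contract can do without a trusted administrator. It can when informers are fewer than an ordinary turnout. If they are also fewer than the loyal turnout, one round is enough. Between these thresholds the cost is delay, at the rate given by (1), and enlarging the panel beyond logarithmic size does not reduce that rate.

For a designer in the intermediate range, simultaneity is the demanding requirement. A forum on which custodians can watch shares arrive before posting their own permits rushing, and Theorem 4 then applies. Organizers must also keep signers reachable, because the list is dealt afresh as the panel changes.

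The results have limits. Risk here is the chance that anyone loyal is harmed, and an individual's risk can be lower when only some signers need custody. The deadline counts public rounds and ignores the cost of private preparation. The lower bounds exclude timed commitments (Boneh and Naor 2000) and bulletin boards trusted to issue proofs of publication (Choudhuri et al. 2017), both of which make disclosure depend on more than the content of posts. Finally, informers are fixed at the outset. The best rate against an opposition that recruits them after seeing who remains on the panel is an open question.

## Appendix A. Withholding Strategies and the Imitation Lemmas

Let $\mu_x$ be the law of a subset of $M$ that contains each custodian independently with probability $x$. For a law $\pi$, write $\pi(f)$ for the mean of $f$.

The lower bounds use withholding strategies of the following form. Informers simulate completion draws of their own. Together with the loyal draws, these give an *ordinary turnout* $O_t\sim\mu_p$ that is independent of $B$, $\omega$, and earlier play. The opposition chooses $W_t\subseteq B$, and $R_t=O_t\setminus W_t$. Thus

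$$
R_t\subseteq O_t\subseteq R_t\cup B.\tag{A1}
$$

A *test* is an increasing function $\Phi$ from subsets of $C_0\cup S$ to $\{0,1\}$ with $\Phi(C_0)=0$. Given a test, define

$$
f_t(X)=\Phi(D_t(X)),\qquad a_t=\mu_p(f_t),\qquad \tau=\min\{t\le K:f_t(R_t)=1\},
$$

with $\min\varnothing=\infty$. The increasing function $f_t$ is determined by $\omega,R_1,\dots,R_{t-1}$.

For $I\subseteq B$, let $E(I)$ be the event that for some $t\le K$,

$$
\big[t\le\tau\text{ and }f_t(I)=1\big]\quad\text{or}\quad\big[t<\tau\text{ and }f_t(R_t\cup I)=1\big].
$$

On this event, the members of $I$ can read a coalition that passes the test while the public coalition fails it.

**Lemma 1 (Uncertain openings leak).** *Let $H_t$ be information that includes $\omega,R_1,\dots,R_{t-1}$, and let $I\subseteq B$ be random, with $O_t$ independent of $(H_t,I)$. Let $U_t\subseteq\{\tau\ge t\}$ be determined by $H_t$. Suppose that on $U_t$ we have $R_t=O_t$ and $\Pr(j\in I\mid H_t)\ge d>0$ for every $j\in M$. Then*

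$$
\sum_{t=1}^K\mathbb E\big[\mathbf 1_{U_t}\,a_t(1-a_t)\big]\le\frac2d\Pr(E(I)).
$$

**Definition (Imitation depth).** An *imitation* for a law $\pi$ is a randomized choice of $W\subseteq B$ as a function of $B\sim\pi$ such that, for an independent $O\sim\mu_p$, the set $O\setminus W$ also has law $\pi$. Every law has depth at least zero. A law has *depth at least $\ell+1$* if it has an imitation for which every posterior law of $B$ given $O\setminus W$ has depth at least $\ell$.

**Lemma 2 (Depth forces premature reading).** *Let $B$ have any law of depth at least $\ell\ge1$, and let $\Phi$ be a test with $\Phi(C^+)=1$. Put $\gamma=\sqrt{\eta+10\ell/(pK)}$. Some withholding strategy that does not rush has $\Pr(E(B))\ge(\ell/K)(1-3\gamma)$.*

**Lemma 3 (Depth of independent informers).** *If $\delta+\varepsilon<1$, then $\mu_\delta$ has depth at least $L$.*

## Appendix B. Proofs

**Proof of Theorem 1.** Call the state $(Q,i)$ *sound* if $Q$ contains at least $g_i$ loyal custodians. In a sound state, $1\le k\le|Q|$ and the informers in $Q$ number at most $|Q|-g_i<k$. Excluding someone who aborts removes no loyal person, so it preserves soundness and happens finitely often.

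*Claim 1 (at most $L$ shortfalls).* A shortfall at count $j$ leaves at most $k-1\le|Q|-g_j$ custodians. A sound state reached after $i$ shortfalls therefore satisfies

$$
g_i\le|Q|\le n-g_0-\dots-g_{i-1}.
$$

Since $g_0+\dots+g_{L+1}>n$, it has $i\le L$. In particular, the contract does not halt prematurely in a sound state.

*Claim 2 (soundness persists).* By Hoeffding's inequality, the initial state is unsound with probability at most $e^{-2(q-\tilde q)^2n}$. A round that begins sound has at least $g_L$ loyal custodians, and it ends sound if at least a fraction $\tilde p$ of them appear. This fails with conditional probability at most $e^{-2(p-\tilde p)^2g_L}$. The state is thus always sound except with probability $(K+1)e^{-cn}$, where

$$
c=2\min\{(q-\tilde q)^2,\ (p-\tilde p)^2\tilde q\,\tilde p^{\,L}\}.
$$

*Claim 3 (publication).* The last $L+1$ rounds are live if they are reached. On an always-sound path they cannot all be shortfalls. Some live payload is therefore published, and its set $V$ contains every signer who always followed the preparation. Under a withholding strategy $V=S$. This proves both statements about publication.

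*Claim 4 (guessing).* Fix the opposition's strategy. Let $\Pr_0$ describe a comparison run in which every payload is a decoy. Let $F_t$ be the event that round $t$ is a shortfall and the state is sound through the end of that round.

In a sound state, each attempt at preparation gives the opposition fewer than $k$ shares. Its outputs have the same law for every payload. Its abort decisions, its posts, and the resulting turnout are therefore independent of whether the round is live. As long as all earlier rounds were decoys, the actual and comparison runs have the same conditional law through the current turnout. For $t\le K-L$ it follows that

$$
\Pr(t\text{ is the first live round},\ F_t)=\lambda_t\prod_{u<t}(1-\lambda_u)\,{\Pr}_0(F_t)=\frac{\Pr_0(F_t)}{K-L}.
$$

By Claim 1, at most $L$ of the events $F_t$ occur on any path. These probabilities sum to at most $L/(K-L)$.

Outside these events and the event in Claim 2, the first live round occurs by date $K-L$ and is not a shortfall. Until that round opens, the opposition's observations are independent of the loyal inputs. It then learns the payload at the same time as the public. The public coalition contains $C^+(V)$ and protects every loyal person named, so no breach occurs. ∎

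**Proof of Lemma 1.** Form $O_t'$ from $O_t$ by independently redrawing the coordinates in $I$. Conditional on $(H_t,I)$, the pair $(O_t,O'_t)$ is exchangeable, and $O_t'\subseteq O_t\cup I$.

Fix $H_t$ in $U_t$, and take the orthogonal decomposition $f_t=\sum_{T\subseteq M}f^T$ under $\mu_p$ (Efron and Stein 1981). Here $f^\varnothing=a_t$, and averaging $f_t$ over the coordinates in a set $I$ leaves $\sum_{T\cap I=\varnothing}f^T$. Hence $\sum_T\|f^T\|^2=a_t$ and

$$
\mathbb E[f_t(O_t)f_t(O_t')\mid H_t,I]=\sum_{T\cap I=\varnothing}\|f^T\|^2 .
$$

Every nonempty $T$ meets $I$ with conditional probability at least $d$, so

$$
\Pr\big(f_t(O_t)=1,\ f_t(O'_t)=0\mid H_t\big)=\sum_T\Pr(T\cap I\ne\varnothing\mid H_t)\,\|f^T\|^2\ge d\,a_t(1-a_t).\tag{B1}
$$

Let $\zeta$ be the first date $t\le K$ with $t<\tau$ and $f_t(R_t\cup I)=1$. On $U_t$, whether $\zeta<t$ is determined by $(H_t,I)$. Split the event $U_t\cap\{f_t(O_t)=1,f_t(O_t')=0\}$ accordingly.

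The part with $\zeta<t$ lies in $\{\tau=t\}\cap E(I)$. By exchangeability, the part with $\zeta\ge t$ has the same probability as

$$
U_t\cap\{\zeta\ge t,\ f_t(O_t)=0,\ f_t(O_t')=1\},
$$

which lies in $\{\zeta=t\}\subseteq E(I)$. Each of the two parts thus sums over $t$ to at most $\Pr(E(I))$. Combining this with (B1) proves the lemma. ∎

**Proof of Lemma 2.** The bound is trivial unless $\gamma<1/3$, so assume this. Put $J=\lceil K\gamma\rceil$. Since $K\gamma>3K\gamma^2\ge30\ell$, we have $J\ge2\ell$ and $K\gamma\le J\le2K\gamma$.

The opposition independently selects a uniformly random $\ell$-element subset of $\{1,\dots,K+J\}$. Let $Z_t$ indicate that $t$ is selected. Write $G_t=(\omega,R_{<t},Z_{<t})$ and $H_t=(G_t,Z_t)$.

The opposition tracks a law $\pi_t$, starting with the law of $B$. When $Z_t=0$ it is passive and $\pi_{t+1}=\pi_t$. When $Z_t=1$ it uses the imitation supplied by the definition of depth, and $\pi_{t+1}$ is the posterior given $R_t$. By induction, $\pi_t$ is the law of $B$ given $H_t$, and it has depth at least $\ell-\sum_{u<t}Z_u$. Put $x_t=\pi_t(f_t)$ and $e=\Pr(E(B))$.

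*Claim 1 (the selected dates cannot be avoided).* For $t\le K+1$ let

$$
\phi_t=\frac{\ell-\sum_{u<t}Z_u}{K+J-t+1}\le\frac\ell J\le\frac12 .
$$

Given $(G_t,B,O_1,\dots,O_t)$, the probability that $Z_t=1$ is $\phi_t$. Direct calculation shows that $\phi_t$ is a martingale for this filtration, with $\phi_1=\ell/(K+J)$.

Let $\sigma$ be the first $t\le K$ with $f_t(O_t)=1$. It is a stopping time, and $\sigma\le\tau$ by (A1). Optional stopping gives

$$
\frac{\ell}{K+J}=\Pr(\sigma\le K,\ Z_\sigma=1)+\mathbb E\big[\phi_{K+1}\mathbf 1_{\sigma>K}\big].
$$

If $\sigma>K$, then $\Phi(C_K)=0$ and the protocol has stalled. The last term is therefore at most $\ell\eta/J$. If $\sigma\le K$ and $\sigma<\tau$, then (A1) gives $f_\sigma(R_\sigma\cup B)=1$, so $E(B)$ occurs. Thus

$$
\frac{\ell}{K+J}\le e+\Pr(\tau\le K,\ Z_\tau=1)+\frac{\ell\eta}{J}.\tag{B2}
$$

*Claim 2 (an imitation rarely publishes).* When $Z_t=1$, the turnout has conditional law $\pi_t$. Let $U_t=\{\tau\ge t,\ \phi_t>0,\ Z_t=0\}$. Since $\phi_t\le(2\ell/J)(1-\phi_t)$,

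$$
\Pr(\tau\le K,\ Z_\tau=1)=\sum_t\mathbb E[\mathbf 1_{\tau\ge t}\,\phi_tx_t]\le\frac{2\ell}{J}\sum_t\mathbb E[\mathbf 1_{U_t}x_t].\tag{B3}
$$

On $U_t$ the law $\pi_t$ has an imitation, which has two consequences. First, $\pi_t$ is the law of a subset of an ordinary turnout. Hence $x_t\le a_t$, and

$$
x_t\le a_tx_t+a_t(1-a_t).
$$

Second, loyal custodians appear with probability $p$ in the imitation. Each marginal $d_j$ of $\pi_t$ therefore satisfies $d_j\ge p(1-d_j)$, so $d_j\ge p/2$.

Because $O_t$ and $B$ are independent given $H_t$,

$$
\mathbb E[\mathbf 1_{U_t}a_tx_t]=\Pr\big(U_t,\ f_t(O_t)=1,\ f_t(B)=1\big)\le\Pr(\{\tau=t\}\cap E(B)).
$$

These terms sum to at most $e$. Lemma 1 with $I=B$ bounds the sum of the terms $\mathbb E[\mathbf 1_{U_t}a_t(1-a_t)]$ by $4e/p$. The right side of (B3) is consequently at most $10\ell e/(pJ)$.

If $e\ge\ell/K$, the lemma holds. Otherwise (B2) gives

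$$
e\ge\frac{\ell}{K+J}-\frac{\ell\eta}{J}-\frac{\ell}{K}\cdot\frac{10\ell}{pJ}\ge\frac\ell K\Big(1-\frac JK-\frac{K\gamma^2}{J}\Big)\ge\frac\ell K(1-3\gamma).\qquad\blacksquare
$$

**Proof of Lemma 3.** Consider a product law whose marginals all lie in $[p/(1+p),\,p]$. Let a custodian with marginal $d$, if she is an informer, withhold independently with probability $1/d-1/p\in[0,1]$. She appears with probability

$$
p\big(1-d(1/d-1/p)\big)=d,
$$

independently of the others. This is an imitation, and every posterior is again a product law. If she is absent, she is loyal with probability $(1-d)(1-p)/(1-d)=1-p$, so her new marginal is $p$. If she is present, her new marginal $d'$ satisfies

$$
1-d'=p(1-d)/d .\tag{B4}
$$

In particular $d'\le d$, and a marginal equal to $p$ remains $p$.

Set $w_0=1$ and $w_{i+1}=w_i-qp^i$. Definition (1) gives $w_{L+1}\ge0$, so $w_i>0$ for $i\le L$. Put $d_i=w_{i+1}/w_i$ for $i\le L$. Then $d_0=\delta<p$ and $1-d_i=qp^i/w_i$. For $i<L$, equation (B4) sends $d_i$ to $d_{i+1}$, so $d_i\le p$ throughout. Also $w_{i+2}\ge0$ for $i<L$, which is equivalent to $d_i\ge p(1-d_i)$, that is, to $d_i\ge p/(1+p)$.

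After $i$ imitations every marginal thus lies in $\{d_i,p\}$, and another imitation is available whenever $i<L$. ∎

**Proof of Theorem 2.** Let $\Phi(D)=1$ if $C^-\cup D$ protects someone outside $C^-$. Monotone protection and the stability of $C^-$ make this a test, and $\Phi(C^+)=1$ because $C^+\ne C^-$.

On $E(B)$, the opposition reads a coalition $D$ with $\Phi(D)=1$ while the public coalition $C$ has $\Phi(C)=0$. Suppose also that $\Phi(B\cap S)=0$. Then $D\not\subseteq C^-\cup B$, so $D$ contains a loyal supporter outside $C^-$. Since $\Phi(C)=0$, the public coalition does not protect her. Hence $r\ge\Pr(E(B))-\beta$, and Lemmas 2 and 3 finish the proof. ∎

**Proof of Corollary 1.** Letting $n\to\infty$ in Theorem 1 gives $r^*(K)\le L/(K-L)$, which settles the case $L=0$. For $L\ge1$, Theorem 2 with $\beta=0$ and $\eta\le1/K$ gives $Kr^*(K)\ge L-O(K^{-1/2})$. ∎

**Proof of Theorem 3.** *Construction.* Run the decoy contract with $\ell$ in place of $L$, without the numbers $g_i$, and with the replicated sharing of Ito, Saito, and Nishizeki (1987). That is, write the payload as a sum of uniformly random pieces in a finite group, one for each $F\in\mathcal F$ contained in $Q$, and give that piece to every member of $F$. A shortfall occurs when some such $F$ is entirely absent.

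Some $F^*\in\mathcal F$ is entirely loyal. Its members always appear and are never removed, so the opposition always lacks its piece before the round. Each shortfall removes from the current panel an entire member of $\mathcal F$. The removed sets are disjoint from one another and from $F^*$, so there are at most $\ell$ shortfalls. Claims 3 and 4 in the proof of Theorem 1 now apply with no exceptional event.

*Lower bound.* Assume $\ell\ge1$ and take disjoint $F_0,\dots,F_\ell\in\mathcal F$. Let $B$ be the complement of one of them, chosen uniformly. Suppose the current law is uniform over the complements of at least two remaining candidates. Let $W$ be a uniformly chosen remaining candidate other than the loyal one. Then $W\subseteq B$, and $W$ is itself uniform over the remaining candidates. Since $O=M$, the turnout $M\setminus W$ has the law of $B$. The posterior is uniform over one fewer candidate, so the depth is at least $\ell$.

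Apply Lemma 2 with $p=1$ and the test from the proof of Theorem 2. The stall probability averaged over $B$ is at most $\eta$, and the breach probability averaged over $B$ is at most $r$. ∎

**Proof of Theorem 4.** In all three cases $\delta\ge\theta$. Let $\Phi(D)=1$ if $A\cup D$ contains a self-protecting coalition not contained in $A$. Claims 1 to 3 concern the passive run, in which $R_t=O_t$. Its full history $H=(\omega,O_1,\dots,O_K)$ is independent of $B$. Write $H_t=(\omega,O_{<t})$.

Form $I\sim\mu_\theta$ by keeping each informer independently with probability $\theta/\delta$. Put

$$
u=\chi(A)+\frac{2r}{q},\qquad v=\sum_t\mathbb E[\mathbf 1_{\tau\ge t}\,a_t(1-a_t)].
$$

*Claim 1 (little can be read early).* Consider three events.

- (a) Some $C_t$ is not self-protecting.
- (b) For some $t$, either $C_{t-1}\subseteq A$ and $D_t(I)\not\subseteq A\cup I$, or $C_t\subseteq A$ and $D_t(R_t\cup I)\not\subseteq A\cup I$.
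- (c) $\Phi(I\cap S)=1$.

On (a), the history $H$ determines a first unprotected public supporter. She is loyal with conditional probability at least $q$, so (a) has probability at most $r/q$. On (b), the pair $(H,I)$ determines a supporter outside $A\cup I$ whose endorsement is read while the public coalition lies in $A$. She is unprotected because $A$ is stable, and she is loyal with conditional probability at least $q$. So (b) also has probability at most $r/q$. Event (c) has probability $\chi(A)$, and the union has probability at most $u$.

Outside (a), we have $C_t\subseteq A$ for all $t<\tau$. Outside (a) and (b), every coalition read in the definition of $E(I)$ therefore lies in $A\cup I$, and it fails the test unless (c) occurs. Hence $\Pr(E(I))\le u$, and Lemma 1 gives $v\le2u/\theta$.

*Claim 2 (loyal turnout reveals little).* Call $X\subseteq M$ *weak at $t$* if $D_t(X)\subseteq A\cup X$ and $\Phi(X\cap S)=0$. Let $b_t$ be the $\mu_\theta$-probability, given $H_t$, of not being weak at $t$. Outside (a), (b), and (c), the set $I$ is weak at $\tau$ whenever $\tau\le K$. Since $I$ and $O_t$ are independent given $H_t$,

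$$
\sum_t\mathbb E[\mathbf 1_{\tau\ge t}\,a_tb_t]\le u .
$$

The loyal turnout $Y_t=O_t\setminus B$ also has law $\mu_\theta$ given $H_t$. For any event $F$,

$$
\Pr(f_t(O_t)=1,\,F\mid H_t)-a_t\Pr(F\mid H_t)\le\mathbb E[(f_t(O_t)-a_t)^+\mid H_t]=a_t(1-a_t).
$$

Take $F=\{Y_t\text{ is not weak at }t\}$, multiply by $\mathbf 1_{\tau\ge t}$, and sum the expectations. This gives

$$
\Pr(\tau\le K,\ Y_\tau\text{ is not weak at }\tau)\le u+v.
$$

*Claim 3 (a well-timed boycott causes a breach).* When $\tau\le K$, let $j$ be the first member of $C_\tau\setminus A$ in a fixed order. She is determined by $H$. Let $\Omega$ be the event that $\tau\le K$, that $j$ is loyal, and that $Y_\tau$ is weak at $\tau$. Then

$$
\Pr(\Omega)\ge q\Pr(\tau\le K)-u-v.\tag{B5}
$$

On $\Omega$, suppose the informers are passive before round $\tau$ and all withhold in that round. The public coalition becomes $C=D_\tau(Y_\tau)$. If $C\subseteq A$, then $j$ is unprotected, and the opposition obtains her endorsement by (A1). If $C\not\subseteq A$, weakness implies that $A\cup C$ is not self-protecting. Members of $A$ are protected, so some member of $C\setminus A$ is not. She belongs to $Y_\tau$ and is therefore loyal. Either way there is a breach.

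*Claim 4 (timing).* In case 3 the opposition boycotts one uniformly chosen round, which gives $r\ge\Pr(\Omega)/K$. In case 2 it evaluates $f_t(O_t)$ before posting and boycotts round $\tau$, which gives $r\ge\Pr(\Omega)$.

In case 1 we have $\delta\ge p$, so the opposition can thin $B$ to a set $I'\sim\mu_p$. It boycotts the first round with $f_t(I')=1$, which it can recognize before that round opens. If $\tau\le K$ and the boycott does not fall in round $\tau$, then $f_t(I')\ne f_t(O_t)$ for some $t\le\tau$ in the passive run. Given $H_t$, the sets $I'$ and $O_t$ are independent with law $\mu_p$. The probability of such a disagreement is thus at most $2v$, and $r\ge\Pr(\Omega)-2v$.

In every case, (B5) and Claim 1 give

$$
q\Pr(\tau\le K)\le\kappa r+u+3v\le\kappa r+7u/\theta .
$$

The public coalition leaves $A$ only if $\tau\le K$ or (a) occurs. Using $\theta\le q\le1\le\kappa$,

$$
s(A)\le\frac1q\Big(\kappa r+r+\frac{7\chi(A)}{\theta}+\frac{14r}{\theta q}\Big)\le\frac{16}{\theta^3}\big(\chi(A)+\kappa r\big).\qquad\blacksquare
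$$

**Proof of Corollary 2.** Suppose first that $\delta+\varepsilon<1$. Theorem 1 with $n=K=m$ attains $y^+$. A coalition of greater mass is not self-protecting. Under passive informers, the argument for event (a) above shows that such a coalition appears with probability at most $r/q$. No greater mass is attainable.

Now suppose $\delta+\varepsilon\ge1$.

*Upper bound.* Let $A$ consist of the vanguard and the supporters with requirement at most $y_\theta$. It has mass $y_\theta$ and is self-protecting. It is stable for large $m$, because the remaining requirements exceed $y_\theta$ by a fixed amount while individual masses vanish.

Suppose $A\cup(X\cap S)$ contains a self-protecting coalition not contained in $A$. Let $z>y_\theta$ be the largest requirement of its members. Then the members of $X$ with requirements in $(y_\theta,z]$ have mass at least $z-y_\theta$. That mass has variance tending to zero and mean at most $\theta(G(z)-y_\theta)$, which is less than $z-y_\theta$ by (2). There are finitely many values of $z$, so $\chi(A)\to0$. Theorem 4 gives $s(A)\to0$ whenever $r\to0$.

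*Attainment.* Take $M=S$, and let each post be its author's own endorsement. Starting from the vanguard, proceed in stages. Let $y$ be the total mass of the vanguard and the people invited so far, all of whom have requirement at most $y$.

- If $G(y)>y$, invite all remaining supporters with requirement at most $y$, and let them retry for $m$ rounds. Each is already protected.
- If $G(y)=y<y_\theta$, genericity gives a requirement $z>y$ with $y+\theta(G(z)-y)>z$. Call on all supporters with requirements in $(y,z]$ to post in one round. By the law of large numbers, the loyal respondents alone raise the public mass to at least $z$ with probability tending to one. If the mass reaches $z$, let the others retry for $m$ rounds. Otherwise halt.

Halt also if a stage ends with an invited person still missing. Each stage adds at least one requirement class, so the number of stages is bounded independently of $m$. A breach can occur only when the loyal response to a call falls short, so the risk tends to zero whatever informers do. Under passive informers, the probability that some retry sequence fails is $O(m\varepsilon^m)$, which tends to zero. The process therefore reaches a mass of at least $y_\theta$ with probability tending to one. ∎
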